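# A Dichotomy for Submodular Hypergraph Laplacians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering and semi-supervised learning on submodular hypergraphs minimize a sum of squared Lovász extensions. High-accuracy solvers running in almost-linear time are known for graphs and for the all-or-nothing hyperedge cut. We determine how far they extend. If a splitting function is a directed version of one of these two, the problem is solved in almost-linear time. For every other fixed splitting function, it is equivalent to general sparse linear programming. The first case is also the only one in which adding source mass never lowers the solution. We then construct a different energy, defined on all submodular hypergraphs and equal to the usual one on graphs and ordinary hypergraphs. It has this monotonicity, it keeps the Cheeger-type clustering guarantee, and it is minimized in almost-linear time when hyperedges have bounded size.

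## 1. Introduction

Learning on graphs relies heavily on Laplacian systems, which can be solved to high accuracy in nearly linear time (Spielman and Teng, 2014). When the data consist of relations between more than two objects, a relation can be split in several ways, at different costs. Submodular hypergraphs model this by attaching a submodular *splitting function* to each hyperedge (Li and Milenkovic, 2018; Yoshida, 2019). Their Laplacian underlies methods for semi-supervised learning, PageRank and local clustering (Li et al., 2020; Fountoulakis et al., 2021).

This Laplacian is nonlinear, and its systems are less well understood. Fujii et al. (2021) solve them in polynomial time. Yoshida (2026) reaches almost-linear time for ordinary hypergraphs, where all splits of a hyperedge cost the same. To our knowledge, it has remained open whether the same speed is possible for richer splitting functions, even for $\min(|S|,4-|S|)$ on hyperedges of size four. A positive answer is plausible, because without the squares the problem reduces to a few maximum flows (Axiotis et al., 2021).

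We answer this question for every splitting function. Outside an explicit small class, an almost-linear solver exists if and only if general sparse linear programming has one. The dividing line is the sign pattern of the Hessian of the energy. When its off-diagonal entries are non-positive, solutions increase with the sources and flow algorithms apply. A single positive entry is enough to encode addition.

The obstruction comes from squaring the Lovász extension, and it can be avoided. Our second contribution is a quadratic energy that has the right sign pattern for every splitting function, together with a fast solver for it.

Section 2 contains the statements and Section 3 compares them with earlier work. The two theorems are proved in Sections 4 and 5.

*Notations.* We write $[r]=\{1,\dots,r\}$, $1_S$ for the indicator of $S$, and $1_i=1_{\{i\}}$. Inequalities between vectors, the maximum $\vee$ and the minimum $\wedge$ are coordinatewise. We set $\operatorname{osc}x=\max_i x_i-\min_i x_i$ and $\{x>t\}=\{i:x_i>t\}$. A function $g$ of a real vector is *submodular* if $g(x\vee y)+g(x\wedge y)\le g(x)+g(y)$. It is *translation invariant* if adding a constant to all coordinates leaves it unchanged. A function on $\mathbb R^e$, with $e\subseteq V$, is applied to $x\in\mathbb R^V$ by restriction.

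## 2. Main Results

### 2.1 Setting

A *splitting function* on a finite set $e$ is a submodular set function $w:2^e\to[0,1]\cap\mathbb Q$ with $w(\emptyset)=w(e)=0$. Its Lovász extension is
$$f_w(x)=\int_{\mathbb R}w(\{x>t\})\,dt .$$
Each ordering $\pi$ of $e$ defines a *greedy vector* $a$, whose entries sum to zero:
$$a_{\pi(l)}=w(\{\pi(1),\dots,\pi(l)\})-w(\{\pi(1),\dots,\pi(l-1)\}).$$
The value $f_w(x)$ is the maximum of $\langle a,x\rangle$ over greedy vectors. It is attained by any ordering along which $x$ is nonincreasing (Lovász, 1983). Thus $f_w$ is convex and positively homogeneous. By the integral formula, it is submodular and translation invariant, and $0\le f_w\le\operatorname{osc}$.

A *submodular hypergraph* has a vertex set $V$ and hyperedges $e\subseteq V$ with $2\le|e|\le r$. Each hyperedge has a weight $\omega_e>0$ and a splitting function $w_e$, and no vertex is isolated. The size of the hypergraph is $N=|V|+\sum_e|e|$. An ordinary edge is the case $|e|=2$ with both singletons of cost $1$. The standard energy is
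$$\mathcal Q(x)=\frac12\sum_e\omega_e f_{w_e}(x)^2 .$$
Given sources $b\in\mathbb R^V$, we study
$$\min_{x\ge0}\ \big\{F(x)=\mathcal Q(x)-\langle b,x\rangle\big\}.\tag{1}$$

When $\sum_v b_v=0$, the constraint plays no role and (1) is a submodular Laplacian system. Let $d_v=\sum_{e\ni v}\omega_e$. When $b=\Delta-d$ for a seed mass $\Delta\ge0$, (1) is hyper-flow diffusion without its optional ridge term (Fountoulakis et al., 2021).

An energy is *order preserving* if, whenever $b\le b'$ have minimizers $x$ and $x'$, the vector $x\wedge x'$ is a minimizer for $b$ and $x\vee x'$ is a minimizer for $b'$. For unique minimizers, this means $x\le x'$.

### 2.2 Assumptions

Running times are expressed in terms of $N$, $r$ and an integer $U\ge2$ given with the instance.

**(A1)** The numbers $\omega_e$ and $b_v$ are integers of absolute value at most $U$. The values of the $w_e$ have $O(\log U)$ bits and are given by an oracle.

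Rational data reduce to this case by homogeneity.

**(A2)** The problem has a minimizer in $[0,U]^V$.

Some condition is needed because (1) may be unbounded.

To *solve* an instance is to find $x\ge0$ with $F(x)\le\min F+1/U$. Since $U$ can be increased freely, a running time polylogarithmic in $U$ means high accuracy.

We use the same conventions for *sparse linear programming*. The input is an integer matrix $A$ with $N$ non-zero entries and no zero row or column, and an integer vector $c$. All entries are at most $U$ in absolute value, and $Ay\le c$ is promised to have a solution with $\|y\|_\infty\le U$. The task is to find $y$ with $Ay\le c+1/U$. Linear objectives reduce to this form by bisection.

The *exponent* of a problem is the infimum of the $\gamma\ge1$ for which a randomized algorithm solves it, with probability at least $2/3$, in time $N^\gamma\operatorname{polylog}(NU)$. Let $\gamma_{\rm LP}$ be the exponent of sparse linear programming. We know of no bound below $2$, even for linear equations (see Peng and Vempala, 2021). For a fixed splitting function $w$, let $\gamma(w)$ be the exponent of (1) when every hyperedge carries a copy of $w$.

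### 2.3 Statement of the Results

Call $w$ *elementary* if one of the following holds:

- $w(S)$ depends only on $S\cap\{i,j\}$ for two vertices $i,j$.
- There are $T,H\subseteq e$ and a constant $c$ such that $w(S)=c$ when $S\cap T\ne\emptyset$ and $H\not\subseteq S$, and $w(S)=0$ otherwise.

The second case is the cut function of a directed hyperedge. Taking $T=H=e$ gives an ordinary hyperedge.

**Proposition 1.** *Let $w$ be non-elementary. Its ground set can be numbered $1,\dots,r$ so that the greedy vector $a$ of this ordering has at least three non-zero entries and, for some $k<r$ and $\lambda>0$,*
$$f_w(x)\ge\langle a,x\rangle+\lambda(x_{k+1}-x_k)_+\qquad\text{for all }x.\tag{2}$$

Appendix B gives the proof. Our first theorem is the dichotomy.

**Theorem 1.**

1. *If all splitting functions are elementary, $\mathcal Q$ is order preserving. Under (A1)–(A2), problem (1) is solved with high probability in time $N^{1+o(1)}\operatorname{poly}(r,\log U)$. In particular, $\gamma(w)=1$ for elementary $w$.*
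2. *If $w$ is not elementary, $\mathcal Q$ fails to be order preserving on a hypergraph made of one copy of $w$ and ordinary edges.*
3. *If $w$ is not elementary, $\gamma(w)=\gamma_{\rm LP}$. This remains true when all weights $\omega_e$ equal $1$.*

Point 3 applies to every $w$ that depends on at least three vertices and takes two distinct positive values. Examples are the normalized versions of $\min(|S|,|e\setminus S|)$ and $|S|\,|e\setminus S|$ for $|e|\ge4$. It is an equivalence between two problems, and gives no unconditional lower bound.

**Remark 1.** The hard instances have $\sum_vb_v=0$, so they are Laplacian systems. After dividing $b$ by $\|b\|_\infty$, we have $\Delta=b+d\ge0$, so they are also hyper-flow diffusions, of total mass at most $N$. A high-accuracy local algorithm running in time almost linear in the seed mass would therefore give $\gamma_{\rm LP}=1$. The same is true with a ridge term $\frac\sigma2\sum_vd_vx_v^2$, if the time is polylogarithmic in $1/\sigma$. Indeed, this term is non-negative and is at most $\sigma NU^2/2$ at the minimizer in (A2).

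We now define the second energy. For $A\subseteq B\subseteq e$, let $\kappa_w(A,B)=\min\{w(S):A\subseteq S\subseteq B\}$. The *min-cut energy* is
$$E_w(x)=\iint_{s<t}\kappa_w(\{x>t\},\{x>s\})\,ds\,dt,\qquad \mathcal E(x)=\sum_e\omega_eE_{w_e}(x).$$
For $e=[r]$ and $x_1\ge\dots\ge x_r$, integration gives
$$E_w(x)=\frac12\sum_{k,l<r}\kappa_w\big([k\wedge l],[k\vee l]\big)\,(x_k-x_{k+1})(x_l-x_{l+1}).\tag{3}$$
The function $\frac12f_w^2$ has the same expression with $w([k])\,w([l])$ in place of $\kappa_w$.

**Proposition 2.** *For every splitting function $w$:*

1. *$E_w$ is convex, submodular and translation invariant.*
2. *$\frac12f_w^2\le E_w\le\frac12\operatorname{osc}^2$, and $E_w(t1_S)=\frac12t^2w(S)$ for $t\ge0$.*
3. *$E_w$ can be evaluated in polynomial time from an oracle for $w$.*
4. *If $w$ is elementary, then $w^2$ is a splitting function and $E_{w^2}=\frac12f_w^2$.*

The proof is in Appendix C. For $S\subseteq V$, write $\operatorname{vol}(S)=\sum_{v\in S}d_v$, $\operatorname{cut}(S)=\sum_e\omega_ew_e(S\cap e)$ and $\Phi(S)=\operatorname{cut}(S)/\operatorname{vol}(S)$.

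**Theorem 2.** *Consider problem (1) on any submodular hypergraph, with $\mathcal E$ in place of $\mathcal Q$.*

1. *The energy $\mathcal E$ is order preserving.*
2. *Under (A1)–(A2), the problem is solved with high probability in time $N^{1+o(1)}\operatorname{poly}(r,\log U)$. The algorithm computes $O(r^2\log^2(NU))$ minimum-cost flows.*
3. *Let a seed set $R$ and a cluster $C$ satisfy $\operatorname{vol}(R\cap C)=\alpha\operatorname{vol}(C)=\beta\operatorname{vol}(R)>0$. Take $b=\Delta-d$, with $\Delta_v=2d_v/\alpha$ on $R$ and $\Delta_v=0$ elsewhere, and suppose that a minimizer exists. Then every $x\ge0$ with $F(x)\le\frac12\min F$ has a nonempty level set $S=\{x>t\}$ with*
$$\operatorname{vol}(S)\le\frac2\beta\operatorname{vol}(C),\qquad \Phi(S)\le6\sqrt{\frac{\Phi(C)}{\alpha\beta}}.$$

The bound in point 3 does not depend on the size of the hyperedges. This is the feature that motivates hyper-flow diffusion, and the change of energy preserves it.

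## 3. Related Work

*Solvers for hypergraph Laplacians.* On graphs, problem (1) is solved in nearly linear time by Chen, Peng and Wang (2021). On ordinary hypergraphs, the closest result is the almost-linear solver of Yoshida (2026). Theorem 1.1 is a modest complement to that result, and our algorithm pays a polynomial factor in $r$.

For general splitting functions, there is the polynomial-time algorithm of Fujii et al. (2021). There are also first-order methods, whose iteration bounds are polynomial in the inverse accuracy or in a condition number (Li et al., 2020; Fountoulakis et al., 2021; Ameranis et al., 2024). Chaitanya et al. (2026) study a thresholded version of hyper-flow diffusion. Theorem 1.3 identifies the exact cost of high accuracy in this setting.

*Other energies.* Liu et al. (2021) replace cardinality-based hyperedges by directed graph gadgets and diffuse on the resulting graph. The min-cut energy needs no graph representation of $w$. Theorem 2.3 is the counterpart of the guarantee of Fountoulakis et al. (2021), and its proof is the usual Cheeger argument.

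*Reductions and classifications.* Encoding general linear constraints in a structured problem goes back to Itai (1978). Nearly linear reductions of this kind were given by Kyng and Zhang (2017) for structured linear systems, and by Ding et al. (2022) for two-commodity flow. Our reduction starts, like theirs, by breaking constraints into additions. The new step is to realize additions and inequalities with an arbitrary non-elementary $w$. Directed hyperedges correspond to the 2-monotone predicates in Creignou's (1995) classification of maximum satisfiability.

*Discrete convexity.* Convex, submodular, translation invariant functions are L-convex in the sense of Murota (2003). The proof of Theorem 2.1 is the argument of Topkis (1978). Axiotis et al. (2021) minimize decomposable submodular functions by repeatedly approximating each term by a directed graph, in the manner of Devanur et al. (2013). Our solver extends their scheme to sums of L-convex functions. Its arc costs are those of capacity scaling for M-convex flows (Moriguchi and Murota, 2003), used at all scales at once.

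## 4. Proof of Theorem 1

**Point 1.** By Proposition 2.4, $\mathcal Q$ is the min-cut energy for the splitting functions $w_e^2$. The claim follows from Theorem 2, whose proof does not use Theorem 1.

For the other two points, fix a non-elementary $w$. Write $f=f_w$ and take $a,k,\lambda$ from Proposition 1. Implicit constants depend only on $w$.

**Point 2.** Put one copy of $w$ on $[r]$, and join each of its vertices to a new vertex $0$ by an ordinary edge. Among three non-zero entries of $a$, two have the same sign, say $a_ia_j>0$. Fix $o_1>\dots>o_r>0$. For small $t\ge0$, set
$$(b_1,\dots,b_r)=o+\langle a,o\rangle a+t1_i,$$
and fix $b_0$ so negative that $\sum_vb_v<0$.

With $u_l=x_l-x_0$, the objective is
$$\frac12f(u)^2+\frac12\|u\|^2-\sum_{l\ge1}b_lu_l-x_0\sum_vb_v.$$
The part depending on $u$ is strictly convex, and $f(u)=\langle a,u\rangle$ near $o$. Its minimizer is therefore $u=o+t(I+aa^\top)^{-1}1_i$, which is positive for small $t$. The unique solution of (1) has $x_0=0$ and
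$$x_j=o_j-\frac{t\,a_ia_j}{1+\|a\|^2}.$$
Thus $x_j$ decreases when $b_i$ increases.

**Point 3.** The inequality $\gamma(w)\le\gamma_{\rm LP}$ is proved in Appendix D. For the converse, we first show that a hyperedge with suitable sources enforces a linear constraint.

Let $G>0$. Call $o\in\mathbb R^r$ *loose* if $o_l-o_{l+1}\ge G$ for all $l<r$. Call it *tight* if this holds for $l\ne k$ and $o_k=o_{k+1}$.

**Lemma 1.** *Let $o$ be loose or tight, and let $\theta\in\mathbb R$ satisfy $\tau:=\langle a,o\rangle+\theta\ge1$. Then*
$$D(z)=\tfrac12f(o+z)^2-\tau\langle a,o+z\rangle+\tfrac12\tau^2$$
*is non-negative, and the following hold.*

1. *Suppose that $\|z\|_\infty\le G/2$, that $\langle a,z\rangle=\theta$ and, in the tight case, that $z_k\ge z_{k+1}$. Then $D(z)=0$.*
2. *Suppose that $D(z)\le\varepsilon\le1$. Then $|\langle a,z\rangle-\theta|\le3\sqrt\varepsilon$ and, in the tight case, $z_k\ge z_{k+1}-\varepsilon/\lambda$.*

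*Proof.* With $x=o+z$,
$$D(z)=\tfrac12\big(f(x)-\tau\big)^2+\tau\big(f(x)-\langle a,x\rangle\big),$$
and both terms are non-negative. In case 1, $x$ is nonincreasing, so $f(x)=\langle a,x\rangle=\tau$. In case 2, we have $|f(x)-\tau|\le\sqrt{2\varepsilon}$ and $0\le f(x)-\langle a,x\rangle\le\varepsilon$. The first claim follows because $\langle a,z\rangle-\theta=\langle a,x\rangle-\tau$. The second follows from (2). ∎

Now take an instance $Ay\le c$ with parameters $N$ and $U$.

*Step 1: reduction to additions.* We use three kinds of constraints: a variable equals an integer, $p+q=s$, and $p\ge q$. For row $i$, start two running sums at $0$ and $c_i$. Form each non-zero term $|A_{il}|y_l$ by doubling and adding. Add it to the first sum if $A_{il}>0$, and to the second otherwise. Finally, require the second sum to be at least the first.

This gives $O(N\log U)$ constraints, with a solution bounded by $U_1=(N+1)U^2$. Suppose that all constraints hold up to $\delta$. By induction, a variable representing $my_l$, with $m\ge1$, has error at most $(m-1)\delta$. Hence
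$$Ay\le c+O(NU\delta).\tag{4}$$

*Step 2: the hypergraph.* Each hyperedge is an ordered $r$-tuple of distinct vertices. It carries an equation $\langle a,z_e\rangle=\theta_e$, where $z_e$ lists the values of $z$ on the tuple. A hyperedge declared tight also carries the inequality $(z_e)_k\ge(z_e)_{k+1}$.

Create a ground vertex $0$ and one vertex per variable. A vertex $p$ represents the number $\bar z_p=z_p-z_0$. Let $i_1,i_2,i_3$ be distinct positions where $a$ is non-zero. We use two gadgets.

- A *link* imposes $z_u-z_v=m$ for an integer $m$, which is $0$ unless specified. It consists of two hyperedges that have $u$ and $v$, respectively, in position $i_1$, and share $r-1$ new vertices in the other positions. Their right-hand sides are $a_{i_1}m$ and $0$. Subtracting the equations gives $z_u-z_v=m$. Conversely, if this holds, giving the new vertices the value $z_v$ satisfies both equations.
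- A *block* is a hyperedge on $r$ new vertices, with right-hand side $0$. We write $[p,q,s]$ for a block whose positions $i_1,i_2,i_3$ are linked to $p,q,s$, and whose other positions are linked to the ground. Since the entries of $a$ sum to zero, it imposes exactly $a_{i_1}\bar z_p+a_{i_2}\bar z_q+a_{i_3}\bar z_s=0$.

The constraints of Step 1 are encoded as follows.

- A constant is a link to the ground.
- For $p+q=s$, create vertices $u,v$ and the blocks $[u,0,p]$, $[0,v,q]$ and $[u,v,s]$. The first two determine $\bar z_u$ and $\bar z_v$. The third then reads $a_{i_3}(\bar z_s-\bar z_p-\bar z_q)=0$.
- For $p\ge q$, create a tight block and link only its positions $k$ and $k+1$, to $p$ and $q$. Its equation can always be satisfied, because $a$ has a non-zero entry outside these two positions.

There are $O(N\log U)$ hyperedges. Their constraints have a common solution $z^*$ with $\|z^*\|_\infty=O(U_1)$. Each constraint of Step 1 involves $O(1)$ hyperedges, so it holds up to $O(\delta)$ whenever the hyperedge constraints hold up to $\delta$.

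*Step 3: the sources.* For an integer $G$, define offsets $o\in\mathbb Z^V$ as follows.

- In a block, the offsets lie in $[0,rG]$ and decrease in steps of $G$. In a tight block, the step from $k$ to $k+1$ is zero.
- The new vertex in position $l$ of a link has offset $(r+i_1-l)G$ if $l<i_1$, and $(i_1-l)G$ if $l>i_1$.
- All other vertices have offset $0$.

The endpoints of links have offsets in $[0,rG]$. Therefore $o_e$ is tight on tight blocks and loose on all other hyperedges. Moreover,
$$\langle a,o_e\rangle=\sum_{l<r}\big((o_e)_l-(o_e)_{l+1}\big)w([l])\ge G\sum_{l\ne k}w([l]).$$
The last sum is positive, since otherwise $a$ would be supported on $\{k,k+1\}$. We can thus choose $G=O(U_1)$ so that $G\ge2\|z^*\|_\infty$ and $\tau_e:=\langle a,o_e\rangle+\theta_e\ge1$ for all $e$.

Give each hyperedge weight $1$, and define $b$ by $\langle b,x\rangle=\sum_e\tau_e\langle a,x_e\rangle$. Then $\sum_vb_v=0$ and
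$$F(o+z)=\sum_eD_e(z_e)-\frac12\sum_e\tau_e^2,$$
where $D_e$ is the function of Lemma 1 for the hyperedge $e$.

*Step 4: decoding.* All the $D_e$ vanish at $z^*$. Hence a translate of $o+z^*$ is a minimizer in $[0,O(G)]^V$. If $F(x)\le\min F+\varepsilon$, then $z=x-o$ satisfies $D_e(z_e)\le\varepsilon$ for every $e$. By Lemma 1 and (4), the values $\bar z$ give a vector $y$ with
$$Ay\le c+O(NU\sqrt\varepsilon).$$
It suffices to take $\varepsilon$ equal to a small constant times $N^{-2}U^{-4}$.

The entries of $b$ have a common denominator $m_0$ depending only on $w$. Multiplying $b$ by $m_0$ multiplies minimizers by $m_0$ and objective gaps by $m_0^2$. We obtain, in nearly linear time, one instance of size $O(N\log U)$ that satisfies (A1)–(A2) with a parameter $(NU)^{O(1)}$. Solving it solves the linear program, so $\gamma_{\rm LP}\le\gamma(w)$. ∎

## 5. Proof of Theorem 2

**Point 1.** Write $F_b$ for the objective with sources $b$. If $b\le b'$, submodularity of $\mathcal E$ gives
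$$F_b(x\wedge x')+F_{b'}(x\vee x')-F_b(x)-F_{b'}(x')\le\langle b-b',(x-x')_+\rangle\le0.$$
If $x$ and $x'$ are minimizers, then so are $x\wedge x'$ and $x\vee x'$.

**Point 2.** The algorithm raises a dual lower bound, using a flow problem that approximates the duality gap.

Let $g_e=\omega_eE_{w_e}$ and $\mathcal B=[0,U]^V$. We have $0\le g_e\le\frac U2\operatorname{osc}^2$. For $z\in[0,U]^e$ and $0\le t\le U$, convexity then gives
$$g_e(z\pm t1_i)-g_e(z)\le\frac tU\,g_e(z\pm U1_i)\le2U^2t.\tag{5}$$

*The lower bound.* We maintain vectors $p_e\in\mathbb R^e$ with zero sum, starting from $p_e=0$. Define the concave functions
$$m_e(p_e)=\min_{z\in[0,U]^e}\{g_e(z)-\langle p_e,z\rangle\},\qquad \ell(s)=\min_{x\in\mathcal B}\langle s,x\rangle=-U\sum_v(-s_v)_+.$$
Set $s=\sum_ep_e-b$ and $L(p)=\ell(s)+\sum_em_e(p_e)$. Then
$$F(x)-L(p)=D_0(x)+\sum_eD_e(x),\tag{6}$$
where now $D_0(x)=\langle s,x\rangle-\ell(s)$ and $D_e(z)=g_e(z)-\langle p_e,z\rangle-m_e(p_e)$.

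The function $D_0$ is non-negative on $\mathcal B$. The function $D_e$ is convex, submodular and translation invariant. It is therefore non-negative on $\Omega_e=\{z:\operatorname{osc}z\le U\}$, a set closed under $\vee$ and $\wedge$. In particular, $L(p)\le\min F$.

The algorithm will keep $L(p)\ge L(0)\ge-NU^2$. Testing $z=U1_{\{p_e>0\}}$ gives $m_e(p_e)\le U^3/2-U\|p_e\|_1/2$. Since $\ell\le0$, it follows that
$$\sum_e\|p_e\|_1\le3NU^2.\tag{7}$$
Let $\Lambda$ be the least power of two that is at least $5NU^2$. By (5) and (7), moving one coordinate by $t$ within $[0,U]^e$ increases $D_e$ by at most $\Lambda|t|$.

*The network.* Let $\eta$ be the largest power of two such that $\xi:=4\eta\Lambda N^2\le1/(3U)$. Let $\mathcal K=\{\eta,2\eta,4\eta,\dots,\Lambda\}$, a set of size $O(\log(NU))$. For distinct $i,j\in e$ and $q\ge0$, put
$$h_{eij}(q)=m_e(p_e)-m_e\big(p_e+q(1_i-1_j)\big)=\max_{z\in[0,U]^e}\{q(z_i-z_j)-D_e(z)\}.$$
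This function is convex, and $|h_{eij}(q)|\le Uq$.

For each tuple $\rho=(e,i,j,q)$ with $q\in\mathcal K$, create an arc from $j$ to $i$. Its capacity is $q_\rho=q$, and its cost is a multiple $t_\rho$ of $\eta$ such that
$$h_{eij}(q)/q\le t_\rho\le h_{eij}(q)/q+2\eta.\tag{8}$$
Define
$$M(x)=D_0(x)+\sum_{\rho=(e,i,j,q)}q\,(x_i-x_j-t_\rho)_+.$$

**Lemma 2.** *For all $x\in\mathcal B$, we have $F(x)-L(p)\le2M(x)+\xi$.*

*Proof.* Fix $e$ and distinct $i,j\in e$, and let $t=x_i-x_j$. By the minimax theorem,
$$\mu_{ij}:=\min_{z\in[0,U]^e}\{D_e(z)+\Lambda(t-z_i+z_j)_+\}=\max_{0\le q\le\Lambda}\{qt-h_{eij}(q)\}.$$
Let $q^*$ attain the maximum. If $q^*<\eta$, then $\mu_{ij}\le2U\eta$. Otherwise, choose $q\in\mathcal K\cap[q^*/2,q^*]$. The maximized function is concave and vanishes at $0$, so its value at $q$ is at least $\mu_{ij}/2$. Using (8), we obtain in both cases
$$\mu_{ij}\le2\sum_{q\in\mathcal K}q\,(t-t_{(e,i,j,q)})_++4\eta\Lambda.\tag{9}$$

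Take a point $z$ attaining the minimum. If $z_i-z_j<t$, raise $z_i$ and lower $z_j$ within $[0,U]$ until their difference is $t$. This increases $D_e$ by at most the penalty. After a translation, we obtain $z^{ij}\in\Omega_e$ with
$$z^{ij}_i=x_i,\qquad z^{ij}_j\le x_j,\qquad D_e(z^{ij})\le\mu_{ij}.$$
The vector $\bigwedge_{j\ne i}z^{ij}$ is at most $x$ on $e$, with equality at $i$. Hence, on $e$,
$$x=\bigvee_i\bigwedge_{j\ne i}z^{ij}.$$
Since $D_e$ is submodular and non-negative on $\Omega_e$, both $D_e(z\vee z')$ and $D_e(z\wedge z')$ are at most $D_e(z)+D_e(z')$ there. Thus $D_e(x)\le\sum_{i\ne j}\mu_{ij}$. We conclude with (6), (9) and $\sum_e|e|^2\le N^2$. ∎

For a flow $\varphi$ on the arcs, let $\partial\varphi=\sum_\rho\varphi_\rho(1_i-1_j)$. The minimax theorem gives
$$\nu:=\min_{x\in\mathcal B}M(x)=\max_{0\le\varphi_\rho\le q_\rho}\Big\{\ell(s+\partial\varphi)-\ell(s)-\sum_\rho t_\rho\varphi_\rho\Big\}\ \ge0.\tag{10}$$

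The maximization is a minimum-cost flow problem. Give each vertex $v$ the supply $s_v$, and add a hub that balances the supplies. Add arcs from each $v$ to the hub with cost $0$, and from the hub to each $v$ with cost $U$. Give these arcs a capacity exceeding $\|s\|_1+\sum_\rho q_\rho$, so that no optimal flow saturates them. For a given $\varphi$, their least total cost is $-\ell(s+\partial\varphi)$.

Let $\varphi$ be optimal, and let $x_v$ be the distance from the hub to $v$ in the residual network. The hub arcs force $x\in\mathcal B$. By complementary slackness, $x$ minimizes $M$.

*The update.* Let $J=r^2|\mathcal K|$, an upper bound on the number of arcs of one hyperedge. Set
$$p_e'=p_e+\frac1J\sum_{\rho=(e,i,j,q)}\varphi_\rho(1_i-1_j),$$
where the sum is over the arcs of $e$.

**Lemma 3.** *We have $L(p')\ge L(p)+\nu/J$.*

*Proof.* The vector $p'_e$ is an average of $J$ points: the points $p_e+\varphi_\rho(1_i-1_j)$, and copies of $p_e$. Convexity of $h_{eij}$ and (8) give $h_{eij}(\varphi_\rho)\le t_\rho\varphi_\rho$. By concavity of the $m_e$,
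$$\sum_em_e(p'_e)\ge\sum_em_e(p_e)-\frac1J\sum_\rho t_\rho\varphi_\rho.$$
Concavity of $\ell$ gives $\ell(s+\partial\varphi/J)-\ell(s)\ge(\ell(s+\partial\varphi)-\ell(s))/J$. Add the two inequalities and use (10). ∎

*The algorithm.* At each iteration, build the network and compute $\varphi$, $x$ and $\nu$. If $\nu\le\xi$, return $x$. Otherwise, replace $p$ by $p'$. By Lemma 3, $L$ never decreases, which justifies (7). By Lemma 2, the output satisfies $F(x)-\min F\le3\xi\le1/U$.

Let $\Gamma=\min F-L(p)$, which is initially at most $NU^2$. Consider an iteration that does not stop. Lemma 2 gives $\Gamma\le3\nu$, so Lemma 3 multiplies $\Gamma$ by at most $1-1/(3J)$. Lemma 3 also gives $\Gamma\ge\nu/J>\xi/J$. The number of iterations is therefore $O(J\log(JNU^2/\xi))=O(r^2\log^2(NU))$.

Each network has $O(rN\log(NU))$ arcs. We compute flows that are integral after clearing denominators. After $n$ updates, the $p_e$ are then multiples of $\eta J^{-n}$, so all numbers have $\operatorname{poly}(r,\log(NU))$ bits. To obtain (8), it suffices to compute two values of $m_e$ within $\eta^2/4$. By Proposition 2.3 and Appendix A, this takes time $\operatorname{poly}(r,\log(NU))$ per arc. The flow and shortest-path algorithms of Appendix A give the claimed total.

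**Point 3.** By Proposition 2.2, $F(t1_C)=\frac12t^2\operatorname{cut}(C)-t\operatorname{vol}(C)$. Hence $\operatorname{cut}(C)>0$, and minimizing over $t$ gives
$$F(x)\le-\frac{\operatorname{vol}(C)}{4\Phi(C)}.\tag{11}$$

Let $t_0\ge0$ be the least level with $\operatorname{vol}(\{x>t_0\})\le\|\Delta\|_1=2\operatorname{vol}(C)/\beta$, and set $y=(x-t_0)_+$. Submodularity, applied to $x$ and the constant vector $t_0$, gives $\mathcal E(y)\le\mathcal E(x)$. Also,
$$\langle b,x-y\rangle=\int_0^{t_0}\langle b,1_{\{x>t\}}\rangle\,dt\le0.$$
Thus $F(y)\le F(x)<0$, and $y\ne0$.

Let $\phi$ be the least value of $\Phi$ on the nonempty sets $\{y>t\}$ with $t\ge0$. These are level sets of $x$ with the required volume, and we may assume $\phi>0$. Let $Y^2=\sum_vd_vy_v^2$. The Cauchy–Schwarz inequality and Proposition 2.2 give
$$\phi Y^2\le\int_0^\infty2t\operatorname{cut}(\{y>t\})\,dt\le2\sum_e\omega_ef_{w_e}(y)\max_{v\in e}y_v\le2\sqrt{2\mathcal E(y)}\;Y.$$
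Put $W^2=\sum_v\Delta_v^2/d_v=4\operatorname{vol}(C)/(\alpha\beta)$. Then
$$F(y)\ge\frac{\phi^2Y^2}8-WY\ge-\frac{2W^2}{\phi^2}.$$
Comparison with (11) yields $\phi^2\le32\,\Phi(C)/(\alpha\beta)$. ∎

## 6. Conclusion

For the standard energy, the splitting functions that give an order-preserving diffusion admit almost-linear solvers. Each of the others is exactly as hard as sparse linear programming. The min-cut energy puts every splitting function of bounded rank on the easy side while keeping the clustering guarantee.

Our solver reads the whole hypergraph, and we have not optimized its dependence on $r$. We have also not compared the two energies statistically or on data.

## Appendix A. Algorithms Used as Subroutines

1. Consider a network with $m$ arcs and integer supplies, capacities and costs bounded by $W$. An integral minimum-cost flow is computed with high probability in time $m^{1+o(1)}\operatorname{polylog}W$ (Chen et al., 2022).
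2. Consider a directed graph with $m$ arcs, integer lengths bounded by $W$ in absolute value, and no negative cycle. Single-source distances are computed with high probability in time $m\operatorname{polylog}(mW)$ (Bernstein et al., 2022).
3. A submodular set function given by an oracle is minimized in polynomial time. A convex function on $\mathbb R^r$ given by an oracle is minimized over a box within $\varepsilon$, in time polynomial in $r$, $\log(1/\varepsilon)$ and the encoding lengths (Grötschel et al., 1988).

## Appendix B. Proof of Proposition 1

Suppose that every greedy vector has at most two non-zero entries. We show that $w$ is elementary.

Along a maximal chain of subsets, $w$ starts and ends at $0$ and changes at most twice. Therefore
$$A\subseteq S\subseteq B,\quad w(A)>0,\quad w(B)>0\quad\Longrightarrow\quad w(A)=w(S)=w(B).\tag{12}$$
Let $T=\{i:w(\{i\})>0\}$, $H=\{j:w(e\setminus\{j\})>0\}$ and $P=\{(i,j)\in T\times H:i\ne j\}$. Submodularity and non-negativity give
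$$w(S)\le\sum_{i\in S}w(\{i\}),\qquad w(S)\le\sum_{j\notin S}w(e\setminus\{j\}).$$
So $w(S)>0$ requires a pair $(i,j)\in P$ with $i\in S$ and $j\notin S$. Conversely, for such a pair, (12) gives $w(S)=w(\{i\})=w(e\setminus\{j\})=:c_{ij}$.

Let $(i,j),(i',j')\in P$ with $(i',j')\ne(j,i)$. Then $(i,j')$ or $(i',j)$ belongs to $P$, and so $c_{ij}=c_{i'j'}$. Two opposite pairs can be compared through any third pair. Hence $c_{ij}$ is constant on $P$, unless $P=\{(i,j),(j,i)\}$. These are the two elementary cases.

A non-elementary $w$ therefore has a greedy vector $a$ with at least three non-zero entries. Some other greedy vector exists, since otherwise $f_w$ would be linear and non-negative, hence zero. Orderings are connected by adjacent transpositions. Thus some ordering with greedy vector $a$ changes to one with greedy vector $a'\ne a$ when two positions $k,k+1$ are exchanged.

Number the ground set along this ordering. Then $a'=a+\lambda(1_{k+1}-1_k)$, with
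$$\lambda=w([k-1]\cup\{k+1\})+w([k])-w([k-1])-w([k+1]).$$
Submodularity gives $\lambda\ge0$, and $a'\ne a$ gives $\lambda\ne0$. Finally, (2) is the inequality $f_w(x)\ge\max(\langle a,x\rangle,\langle a',x\rangle)$. ∎

## Appendix C. Proof of Proposition 2

For $\delta\ge0$, let $f^\delta(x)=\min\{f_w(y):x-\delta\le y\le x\}$. We first prove
$$f^\delta(x)=\int_{\mathbb R}\kappa_w(\{x>s+\delta\},\{x>s\})\,ds,\qquad\text{hence}\qquad E_w=\int_0^\infty f^\delta\,d\delta.\tag{13}$$
A feasible $y$ satisfies $\{x>s+\delta\}\subseteq\{y>s\}\subseteq\{x>s\}$, so $f^\delta(x)$ is at least the first integral.

For the converse, let $S$ and $S'$ attain $\kappa_w(A,B)$ and $\kappa_w(A',B')$, where $A\subseteq A'$ and $B\subseteq B'$. The sets $S\cap S'$ and $S\cup S'$ are feasible for these two problems, and by submodularity they are optimal. Thus the least minimizer exists and is monotone in $(A,B)$. Let $S_s$ be the least minimizer at level $s$, and set $y_i=\sup\{s:i\in S_s\}$. Then $y$ is feasible and $\{y>s\}=S_s$ for almost every $s$. This proves (13).

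1. If $y,y'$ are feasible for $x,x'$, then their convex combinations, maximum and minimum are feasible for those of $x,x'$. So $f^\delta$ inherits convexity and submodularity from $f_w$. It is also translation invariant. Integration over $\delta$ preserves these properties.

2. For feasible $y$, we have $f_w(x)\le f_w(y)+f_w(x-y)\le f_w(y)+\delta$. Hence $E_w(x)\ge\int_0^\infty(f_w(x)-\delta)_+\,d\delta=\frac12f_w(x)^2$. The other two claims follow from (3), using $\kappa_w\le1$ and $\kappa_w(S,S)=w(S)$.

3. Formula (3) requires $O(|e|^2)$ submodular minimizations.

4. For a directed hyperedge, $w^2=cw$. The value $\kappa_{w^2}(A,B)$ is $c^2$ if $A\cap T\ne\emptyset$ and $H\not\subseteq B$. Otherwise it is $0$, attained at $S=A$ or $S=B$. Therefore
$$E_{w^2}(x)=\tfrac12c^2\big(\max_Tx-\min_Hx\big)_+^2=\tfrac12f_w(x)^2.$$
If $w$ depends only on $i$ and $j$, then $w^2$ is submodular, because it is non-negative and vanishes when $i,j$ are on the same side. The same computation shows that $E_{w^2}(x)$ and $\frac12f_w(x)^2$ both equal
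$$\tfrac12w(\{i\})^2(x_i-x_j)_+^2+\tfrac12w(\{j\})^2(x_j-x_i)_+^2.\qquad∎$$

## Appendix D. Reduction to Linear Programming

We replace each square by a polyhedral approximation of logarithmic size, an idea of Ben-Tal and Nemirovski (2001). We use the sawtooth expansion of Yarotsky (2017).

Let $\zeta(t)=\min(2t,2-2t)$ and $\psi(u)=2u-u^2$, so that $t-t^2=\frac14\psi(\zeta(t))$. Consider the linear constraints
$$0\le u_0\le1,\qquad0\le u_l\le\zeta(u_{l-1})\quad(1\le l\le K),\tag{14}$$
and the linear form $P(u)=u_0-\sum_{l=1}^K4^{-l}u_l$. Telescoping gives
$$P(u)-u_0^2=\sum_{l=1}^K4^{-l}\big[\psi(\zeta(u_{l-1}))-\psi(u_l)\big]+4^{-K}(u_K-u_K^2).$$
Choosing $u_l=\zeta(u_{l-1})$ gives $P(u)\le u_0^2+4^{-K}$. Conversely, suppose that (14) holds up to $\delta\le1$. We have $\zeta\le1$, and $\psi$ is nondecreasing on $(-\infty,1]$ and Lipschitz on bounded sets. Hence $P(u)\ge u_0^2-O(\delta)$.

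Take an instance of (1) with splitting function $w$, and a threshold $\theta$. Impose $x\in[0,U]^V$ and one copy $u^e$ of (14) per hyperedge. Add the constraints $\langle a,x_e\rangle\le Uu_0^e$ for the $O(1)$ greedy vectors $a$, and
$$\frac{U^2}2\sum_e\omega_eP(u^e)-\langle b,x\rangle\le\theta.$$
For a suitable $K=O(\log(NU))$, this system is feasible whenever $\theta\ge\min F+1/(4U)$. For a suitable $\delta=(NU)^{-O(1)}$, any solution up to $\delta$ gives $F(x)\le\theta+1/(4U)$ after clipping $x$ to $[0,U]^V$.

We bisect over the multiples $\theta$ of $1/(4U)$ in $[-NU^2,1]$. After clearing denominators, each system has $O(N\log(NU))$ non-zero entries, of size $(NU)^{O(1)}$. We run the linear programming algorithm with its time limit, check its output, and repeat it to make failure on feasible systems unlikely. After $O(\log(NU))$ thresholds, we obtain a verified solution with $\theta\le\min F+1/(2U)$, which solves the instance. Hence $\gamma(w)\le\gamma_{\rm LP}$. ∎

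## References

- K. Ameranis, A. DePavia, L. Orecchia, E. Tani. Fast algorithms for hypergraph PageRank with applications to semi-supervised learning. ICML, 2024.
- K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski, A. Vladu. Decomposable submodular function minimization via maximum flow. ICML, 2021.
- A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 2001.
- A. Bernstein, D. Nanongkai, C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. FOCS, 2022.
- M. Chaitanya, S. Dalleiger, L. Ruiz. Thresholded local hyper-flow diffusion. arXiv:2606.09340, 2026.
- L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS, 2022.
- L. Chen, R. Peng, D. Wang. $\ell_2$-norm flow diffusion in near-linear time. FOCS, 2021.
- N. Creignou. A dichotomy theorem for maximum generalized satisfiability problems. *J. Comput. Syst. Sci.*, 1995.
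- N. Devanur, S. Dughmi, R. Schwartz, A. Sharma, M. Singh. On the approximation of submodular functions. Preprint, 2013.
- M. Ding, R. Kyng, P. Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. ICALP, 2022.
- K. Fountoulakis, P. Li, S. Yang. Local hyper-flow diffusion. NeurIPS, 2021.
- K. Fujii, T. Soma, Y. Yoshida. Polynomial-time algorithms for submodular Laplacian systems. *Theor. Comput. Sci.*, 2021.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- A. Itai. Two-commodity flow. *J. ACM*, 1978.
- R. Kyng, P. Zhang. Hardness results for structured linear systems. FOCS, 2017.
- P. Li, N. He, O. Milenkovic. Quadratic decomposable submodular function minimization: theory and practice. *JMLR*, 2020.
- P. Li, O. Milenkovic. Submodular hypergraphs: p-Laplacians, Cheeger inequalities and spectral clustering. ICML, 2018.
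- M. Liu, N. Veldt, H. Song, P. Li, D. Gleich. Strongly local hypergraph diffusions for clustering and semi-supervised learning. WWW, 2021.
- L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
- S. Moriguchi, K. Murota. Capacity scaling algorithm for scalable M-convex submodular flow problems. *Optim. Methods Softw.*, 2003.
- K. Murota. *Discrete Convex Analysis*. SIAM, 2003.
- R. Peng, S. Vempala. Solving sparse linear systems faster than matrix multiplication. SODA, 2021.
- D. Spielman, S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 2014.
- D. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.*, 1978.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.
- Y. Yoshida. Cheeger inequalities for submodular transformations. SODA, 2019.
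- Y. Yoshida. Solving hypergraph Laplacian systems in almost-linear time. arXiv:2604.27651, 2026.
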